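\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Ein}{Ein}
\newcommand{\Lambert}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Cross-situational learning with finite memory:\\ a proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holehouse and Blythe studied a word learner who forgets exponentially, and who discards a candidate meaning once it trails the target by a threshold $\Gamma>1$. They obtained the elimination rate and the lexicon learning times through a sequence of approximations. We give a short rigorous derivation, based on comparing the two extreme initial conditions. It bounds the survival probability of a candidate at all times, and leads to their asymptotic formula for the rate when the threshold grows at a fixed decay rate. In the opposite limit that formula fails, and we correct it. Their learning times follow for large lexicons, up to a bounded number of elimination times, when the threshold and the ratio of the decay rate to the rarest word's rate of evidence are fixed. Finally, for explicit ranges of threshold and referential uncertainty, we verify by hand that a $100$-day memory suffices to learn $60,000$ words in $18$ years at $21,600$ words a day.
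\end{abstract}

\section{Introduction}

A child who hears a new word can usually think of several things that it might mean. A cross-situational learner resolves this uncertainty by comparing different uses of the word. \citet{Blythe2010} and \citet{Reisenauer2013} calculated how quickly a lexicon can be acquired in this way with perfect recall. \citet{HB}, henceforth HB, added forgetting, and found that a human-scale lexicon remains within reach.

HB state no formal theorem. Their central mathematical result is that a wrong meaning is eliminated at an exponential rate, which is given by an eigenvalue and has an explicit asymptotic form. Their learning times and their human-scale conclusion are built on this rate. The derivation passes through a discretized master equation, a single-mode ansatz, a delay differential equation, a Laplace transform and a steepest-descent integral. Its approximations are tested by simulation.

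We know of no rigorous treatment of this model, but parts of it have been studied elsewhere. The evidence against a meaning is a shot-noise process. \citet{Borovkov2008} proved a Poisson limit theorem for the high-level crossings of a class of processes that includes it. This gives the limit law of the rescaled crossing time, whereas learning times depend on its far tail at a fixed threshold. \citet{Wang2026} relate mean crossing times to stationary crossing rates when the jumps are exponentially distributed. The stationary law in our case is the generalized Dickman distribution, whose asymptotics go back to \citet{deBruijn1951} and \citet{Hensley1986}. \citet{Iksanov2026} recently obtained these asymptotics, for a wider class of laws, by a change of measure.

Our aim is to show that one observation replaces most of this machinery. The survival probability is submultiplicative in time when the process starts at zero, and supermultiplicative when it starts at the threshold. A pure exponential is therefore trapped between the two, and integrating over time locates its rate. The ingredients are classical. The multiplicative inequalities are the `new better (or worse) than used' properties of reliability theory \citep[see][]{Marshall1983}, and the integral is a return-time identity in the manner of \citet{Kac1947}. We also use an escape probability of the kind found in \citet{Borovkov2008}, the loop criterion of \citet{Reisenauer2013}, and the same change of measure as \citet{Iksanov2026}. Each of these steps is proved below in the form that we need.

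We recall the model in Section~\ref{sec:mod} and determine the elimination rate in Section~\ref{sec:rate}. One of the two limits in which HB assert their asymptotic formula turns out to need a different formula. Section~\ref{sec:multi} deduces the learning times for large lexicons, Section~\ref{sec:60k} treats $60,000$ words, and Section~\ref{sec:disco} discusses the scope of the results. The Appendix evaluates one stationary probability.

\section{Modeling cross-situational learning}
\label{sec:mod}

\subsection{Model definition}

Words $w=1,\dots,W$ are heard at the times of independent Poisson processes with rates $\phi_w$, where $\sum_w\phi_w=1$. At each hearing the learner infers the target meaning, and independently infers each non-target meaning $m$ with probability $a_{wm}$. An inference adds $1$ to the corresponding association, and all associations decay at rate $\kappa>0$.

The \emph{lead} $X_{wm}$ of the target over $m$ thus starts at $0$, decays at rate $\kappa$, and jumps by $1$ at the Poisson rate $\phi_w(1-a_{wm})$. The meaning is eliminated for good when the lead reaches $\Gamma$. We take $\Gamma>1$, since otherwise the first jump eliminates it and memory plays no part. We write $P(\nu,t)$ for the probability that a meaning with jump rate $\nu$ survives to time $t$.

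A word is learnt once it has been heard and all its non-target meanings have been eliminated. Under \emph{independent learning}, the threshold is the only means of elimination. Under \emph{mutual exclusivity}, the meanings are the $W$ targets, and the meaning of a learnt word is also eliminated for every other word. In that case HB take
\begin{equation}
\label{ame}
a_{wm}=a/\sqrt m\quad(m<w),\qquad a_{wm}=a/\sqrt{m-1}\quad(m>w).
\end{equation}

\subsection{Lexicon learning time}
\label{sec:tlearn}

Let $L(t)$ be the probability that every word is learnt by time $t$. The learning time $t^\star$ is the first time at which $L(t)\ge1-\epsilon$. Word frequencies are either uniform, $\phi_w=1/W$, or Zipfian, $\phi_w\propto1/w$. For independent learning, every word has the same finite list of probabilities $a_{wm}$, whose largest entry $a$ occurs $M$ times. This covers both the uniform and the nonuniform ($M=1$) meaning distributions of HB.

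The predictions take the form $t^\star\approx z_0/r$, where $r$ is the elimination rate belonging to a reference jump rate $\nu$:
\begin{equation}
\label{cases}
\begin{array}{lll}
 & \nu & z_0\\ \hline
\text{uniform words, independent learning} & (1-a)\phi_W & \ln(WM/\epsilon)\\
\text{Zipf words, independent learning} & (1-a)\phi_W & \Lambert(WM/\epsilon)\\
\text{Zipf words, mutual exclusivity} & (1-a/\sqrt W)\phi_W & \Lambert(W/\sqrt{2\epsilon})
\end{array}
\end{equation}
Here $\Lambert$ is the Lambert function, the inverse of $z\mapsto z\e^z$ on $z>0$. HB write slightly different expressions for $z_0$. We check in Section~\ref{sec:multi} that they differ from these by a bounded amount.

\section{Elimination rates with finite memory}
\label{sec:rate}

Put $k=\kappa/\nu$. Let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process, and define
\[
Z=\sum_i\e^{-kT_i},\qquad F=\Pr(Z<\Gamma),\qquad J=\Pr(\Gamma-1\le Z<\Gamma).
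\]
We have $\E Z=1/k$ and $Z=\e^{-kT_1}(1+Z')$, where $Z'$ is a copy of $Z$ independent of $T_1$. Hence $Z$ has no atoms and can be arbitrarily small. In particular, $J<F$.

\begin{theorem}
\label{thm:rate}
Let $k>0$ and $\Gamma>1$.
\begin{enumerate}
\item[(a)] There are $\lambda\in(0,1)$ and $C<\infty$, depending only on $k$ and $\Gamma$, such that
\[
\e^{-rt}\le P(\nu,t)\le C\e^{-rt}\quad\text{for all }t\ge0,\qquad\text{where } r=\nu\lambda .
\]
\item[(b)] If $\Gamma\to\infty$ with $k$ fixed, or $k\to\infty$ with $\Gamma$ fixed, then $C\to1$ and $\lambda\sim J$.
\item[(c)] In the first of these limits,
\begin{equation}
\label{lasymp}
\lambda\sim k\Gamma\sqrt{\frac{k|s|}{2\pi|k\Gamma(s+1)-1|}}\,\exp\left[s\Gamma-\frac{\Ein(s)}{k}\right],
\end{equation}
where $s$ is the negative root of $k\Gamma s=1-\e^{-s}$ and $\Ein(s)=\int_0^s(1-\e^{-u})\dd u/u$. In the second, $\lambda\sim B\,k^{-\lfloor\Gamma\rfloor}$ for a constant $B=B(\Gamma)\in(0,\infty)$.
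\end{enumerate}
\end{theorem}

\begin{proof}
Rescale time so that the lead $X$ jumps at rate $1$ and decays at rate $k$. Let $\tau$ be the time of the first jump that lands in $[\Gamma,\infty)$. For $0\le x\le\Gamma$, put $S_x(t)=\Pr(\tau>t\mid X_0=x)$, so that $P(\nu,t)=S_0(\nu t)$.

\emph{The two extremes.} Paths driven by the same jumps stay in order, so $S_\Gamma\le S_x\le S_0$. By the Markov property,
\[
S_\Gamma(t+u)\ge S_\Gamma(t)S_\Gamma(u),\qquad S_0(t+u)\le S_0(t)S_0(u).
\]
Since $S_\Gamma(t)\ge\e^{-t}$, Fekete's subadditivity lemma shows that $\lambda=-\lim_{t\to\infty} t^{-1}\ln S_\Gamma(t)$ exists and that $S_\Gamma(t)\le\e^{-\lambda t}$. Also $S_0(t)\ge S_0(nt)^{1/n}\ge S_\Gamma(nt)^{1/n}$ for every $n$. Letting $n\to\infty$ gives
\begin{equation}
\label{sandwich}
S_\Gamma(t)\le\e^{-\lambda t}\le S_0(t).
\end{equation}

\emph{The integral of $S_\Gamma$.} Run the process from time $-\infty$ without stopping it. It is then stationary with the law of $Z$, and so jumps up across $\Gamma$ at rate $J$. Crossings alternate in direction, so it also drifts down through $\Gamma$ at rate $J$. Almost surely it has exceeded $\Gamma$ in the past, because some short interval contained many jumps. Thus it is below $\Gamma$ at time $0$ exactly when a downcrossing at some time $-u<0$, necessarily unique, has not yet been followed by an upcrossing. The strong Markov property gives
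\begin{equation}
\label{kac}
F=J\int_0^\infty S_\Gamma(u)\dd u .
\end{equation}
Hence $J>0$, and (\ref{sandwich}) gives $\lambda\le J/F<1$.

\emph{Joining the extremes.} Let $c$ be the probability that $X$, started at $\Gamma$, reaches $1$ before time $\tau$. This happens if there is no jump before time $d=k^{-1}\ln\Gamma$, so $c\ge\Gamma^{-1/k}$. By the strong Markov property, $cS_1(t)\le S_\Gamma(t)\le\e^{-\lambda t}$. Started at $0$, the process simply waits until $T_1$ and jumps to $1$. Setting $S_1=1$ at negative times, we obtain
\[
S_0(t)=\E\,S_1(t-T_1)\le c^{-1}\,\E\,\e^{-\lambda(t-T_1)}=C\e^{-\lambda t},\qquad C=\frac1{c(1-\lambda)} .
\]
Likewise $\int_0^\infty S_0=1+\int_0^\infty S_1$. Integrating (\ref{sandwich}) and using (\ref{kac}) now yields
\begin{equation}
\label{bracket}
\frac FJ\le\frac1\lambda\le1+\frac{F}{cJ}.
\end{equation}
In particular $\lambda>0$, which proves (a).

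\emph{The limits.} In both limits $\Pr(Z\ge\Gamma-1)\le1/[k(\Gamma-1)]\to0$, so $F\to1$ and $J\to0$. By (\ref{bracket}), part (b) follows once $c\to1$. For $k\to\infty$ this is immediate from $c\ge\Gamma^{-1/k}$.

For $\Gamma\to\infty$, start at $\Gamma$ and let $n_d$ count the jumps up to time $d$. Each of them lands at or below $\Gamma\e^{-kT_1}+n_d$. Since $\E n_d=d=o(\Gamma)$, we have $\Pr(\tau\le d)\to0$. Next, $X_d$ is at least $1$ and is stochastically smaller than $1+Z$. From time $d$ on we may therefore dominate $X$ by a copy started from $1+Z$, whose law does not involve $\Gamma$. For this copy, $\{\liminf X_t<1\}$ is a tail event of the Poisson process. Its probability is at least $\Pr(Z<\frac12)>0$, because $X_t\to Z$ in law, and is therefore $1$. So the copy reaches $1$ in finite time, and its maximum until then is below $\Gamma$ with probability tending to $1$. Hence $c\to1$.

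Part (c) is now a statement about $J$ alone, which is proved in Appendix~\ref{sec:asymp}.
\end{proof}

Although the proof uses no eigenvalue problem, $\lambda$ is the number that HB compute. They find the smallest eigenvalue $\lambda_N$ of
\[
\psi_{n-N}-\psi_n+k[(n+1)\psi_{n+1}-n\psi_n]=-\lambda_N\psi_n\qquad(0\le n<\Gamma N)
\]
for large $N$, with $\psi_n=0$ outside this range. The equation describes a population that gains $N$ members at rate $1$, loses each member at rate $k$, and is stopped on reaching $\Gamma N$. Started from its Perron--Frobenius eigenvector, it remains unstopped with probability $\e^{-\lambda_Nt}$. By monotonicity, this lies between the corresponding probabilities for the largest and the empty population. Given the jump times, $n/N$ converges to $X$ by the law of large numbers, and almost surely no jump of $X$ lands exactly on $\Gamma$. The two bounds therefore tend to $S_\Gamma(t)$ and $S_0(t)$ as $N\to\infty$. Both of these decay at rate $\lambda$, so $\lambda_N\to\lambda$.

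\section{Learning times for large lexicons}
\label{sec:multi}

\begin{theorem}
\label{thm:time}
Fix $k>0$, $\Gamma>1$, $0<a<1$, $0<\epsilon\le\frac12$ and, for independent learning, the list of inference probabilities. In each case of (\ref{cases}), let $\kappa=k\nu$ and $r=\nu\lambda$. There is a constant $K$, depending only on $k$ and $\Gamma$, such that $|rt^\star-z_0|\le K$ for all sufficiently large $W$.
\end{theorem}

The proof occupies the rest of this section. Extra jumps can only hasten elimination, and they change nothing if none occurs. Thus
\begin{equation}
\label{extra}
\e^{-(\nu''-\nu')t}P(\nu',t)\le P(\nu'',t)\le P(\nu',t)\qquad(\nu'\le\nu'').
\end{equation}
Slower forgetting also hastens elimination, so a rescaling of time gives $P(y\nu,t)\le P(\nu,yt)$ for $y\ge1$. Writing $z=rt$, we find from Theorem~\ref{thm:rate}(a) that
\begin{equation}
\label{compare}
\e^{-z-(y-1)z/\lambda}\le P(y\nu,t)\le C\e^{-yz}\qquad(y\ge1).
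\end{equation}

Let $R=\sum_wP(\nu\phi_w/\phi_W,t)$. For uniform words, $R$ lies between $W\e^{-z}$ and $CW\e^{-z}$. For Zipf words and $z\ge1$,
\begin{equation}
\label{zipfsum}
\e^{-1/\lambda}\,\frac{W}{2z}\,\e^{-z}\le R\le C\left(1+\frac Wz\right)\e^{-z}.
\end{equation}
To see this, put $w=W-j$ and $y=W/w$ in (\ref{compare}). The upper bound is a geometric series, because $y\ge1+j/W$. The lower bound comes from the terms with $j\le W/(2z)$, for which $y-1\le1/z$.

Since $L$ is nondecreasing, it suffices to show that $L<1-\epsilon$ at $z=z_0-K$ and $L>1-\epsilon$ at $z=z_0+K$. We therefore keep $z-z_0$ fixed as $W\to\infty$, so that $z\sim\ln W$. The symbol $\asymp$ will mean that, for large $W$, a ratio lies between positive constants depending only on $k$ and $\Gamma$.

\subsection{Independent learning}

Let $q_w$ be the probability that word $w$ is unlearnt. The survival probabilities of the meanings with $a_{wm}=a$ sum to $MR$. By (\ref{compare}), those of the other meanings sum to $O(W\e^{-\eta z})$ for some $\eta>1$, which is $o(R)$.

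Now take two meanings $m,m'$ of the same word, both of frequency $a$. The hearings at which $m$ is inferred and $m'$ is not occur at a rate of at least $a\nu$. They are independent of $X_{wm}$, and each is a jump of $X_{wm'}$. Given that $m$ survives, $m'$ thus survives with probability at most $P(a\nu,t)$, which tends to $0$. Bonferroni's inequalities give $\sum_wq_w\sim MR$. The words are independent and $\max_wq_w\to0$, so
\[
-\ln L(t)\sim MR\asymp\epsilon\,\e^{z_0-z}.
\]
As $\epsilon\le-\ln(1-\epsilon)\le2\epsilon$, the first two cases follow.

\subsection{Mutual exclusivity}

Draw an arrow $w\to m$ if $X_{wm}$ has not reached $\Gamma$ by time $t$. Following \citet{Reisenauer2013}, the lexicon is learnt exactly when all words have been heard and the arrows form no cycle. Indeed, a word that is heard but unlearnt points to another unlearnt word, and no word on a cycle can be the first on that cycle to be learnt.

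Suppose that $W\ge200$ and $W(1-a)\ge3$, and let $w$ be the smallest index on a cycle. If $w\le W/4$, then by (\ref{ame}) the arrow leaving $w$ has jump rate at least
\[
\phi_W\,\frac Ww\left(1-\frac a{\sqrt w}\right)\ge3\phi_W ,
\]
as one checks separately for $w=1$, $2\le w<16$ and $w\ge16$. If $w>W/4$, every inference probability on the cycle is at most $2/\sqrt W$. Arrows leaving different words are independent, so the expected number of $n$-cycles of this second kind is at most $Q^n/n$, where
\[
Q=\sum_{w>W/4}P\big((1-2/\sqrt W)\phi_w,\,t\big).
\]
Summing over $n\ge2$, we obtain for $Q<1$ that
\begin{equation}
\label{mebound}
1-L(t)\le W\e^{-\phi_Wt}+W^2P(3\phi_W,t)+\frac{Q^2}{2(1-Q)}.
\end{equation}

The first two terms are at most $W\e^{-z/\lambda}$ and $CW^2\e^{-3z}$, and both tend to $0$. For $w>W/4$, the rates $(1-2/\sqrt W)\phi_w$, $\nu\phi_w/\phi_W$ and $\phi_w$ differ by $O(\phi_W/\sqrt W)=o(1/t)$. By (\ref{extra}), their survival probabilities agree up to a factor $1+o(1)$. The lower bound in (\ref{zipfsum}) used only words with $w\ge W/2$, so
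\[
Q\sim Q':=\sum_{w>W/4}P(\phi_w,t)\asymp\frac Wz\,\e^{-z}\asymp\sqrt\epsilon\,\e^{z_0-z}.
\]
For large enough $K$, (\ref{mebound}) therefore gives $1-L<\epsilon$ at $z=z_0+K$.

For the other direction, call a word \emph{stuck} if its association with its own target has never reached $\Gamma$. These events are independent, with probabilities $P(\phi_w,t)$ that tend uniformly to $0$. A stuck word keeps all its arrows, so any two stuck words form a cycle. Divide the words into two groups, in each of which the probabilities sum to at least $Q'/3$. Then $1-L\ge(1-\e^{-Q'/3})^2$. This exceeds $\epsilon$ once $Q'\ge6\sqrt\epsilon$, which holds at $z=z_0-K$ for large enough $K$. Theorem~\ref{thm:time} is proved. \qed

\medskip
The theorem holds equally for the expressions printed by HB. For uniform words they have $-\ln[1-(1-\epsilon)^{1/(WM)}]$, which is within $\ln2+o(1)$ of $z_0$. For Zipf words they replace $W$ in the argument of $\Lambert$ by $r/|r'|$, where $r'$ is the slope of the rate with respect to word rank. Letting $t\to\infty$ in (\ref{compare}) shows that the slope of $r$ with respect to $\nu$ lies in $[\lambda,1]$. Hence $r/|r'|$ lies in $[\lambda W,W]$, up to a factor $1+o(1)$, and the replacement moves $z_0$ by at most $\ln(1/\lambda)+o(1)$.

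\section{Human-scale lexicons}
\label{sec:60k}

The bounds (\ref{zipfsum}) and (\ref{mebound}) hold at finite $W$. We apply them to the mid-range exposure scenario of HB, in which $21,600$ words a day amount to $T=1.42\times10^8$ words over $18$ years.

\begin{theorem}
\label{thm:human}
For $W=60,000$ Zipf-distributed words and a memory lifetime $1/\kappa$ of at least $100$ days, $L(T)>0.99$ in each of the following cases.
\begin{enumerate}
\item[(a)] Words are learnt independently, each has at most $1000$ non-target meanings with $a_{wm}\le a/\sqrt m$, and either $a\le0.8$ and $\Gamma\le\frac54$, or $a\le0.5$ and $\Gamma\le2$.
\item[(b)] Mutual exclusivity operates, with (\ref{ame}), $a\le0.9999$ and $\Gamma\le4$. If the lifetime is at least $130$ days, $\Gamma\le5$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a positive, nonincreasing, continuous and piecewise smooth function $h$ on $[0,\Gamma]$ satisfies, away from its corners,
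\begin{equation}
\label{test}
kx|h'(x)|+h(x+1)\mathbf 1_{\{x<\Gamma-1\}}\le(1-\mu)h(x).
\end{equation}
By Dynkin's formula, $\e^{\mu t}h(X_t)\mathbf 1_{\{\tau>t\}}$ is a supermartingale. Hence $P(\nu,t)\le C\e^{-\mu\nu t}$ with $C=h(0)/h(\Gamma)$, whenever $\kappa/\nu\le k$ and the threshold is at most $\Gamma$. The upper bounds in (\ref{compare}) and (\ref{zipfsum}) then hold at time $T$ with this $C$ and with $z=\mu\nu T$.

We have $1/\phi_W=W\sum_{w\le W}1/w<695,000$. Thus $\phi_WT>204.3$, while $\kappa/\phi_W<0.3218$ at $100$ days and $\kappa/\phi_W<0.2476$ at $130$ days. We use the following functions, the last at $130$ days.
\[
\begin{array}{ccccccc}
\Gamma & \nu/\phi_W & k & h & \mu & z> & R<\\ \hline
5/4 & 0.2 & 5/3 & \max(x,\tfrac14)^{-3/8} & 3/8 & 15.3 & 0.002\\
2 & 0.5 & 2/3 & (10,8,5) & 1/5 & 20.4 & 9\times10^{-6}\\
4 & 0.9918 & 1/3 & (30,15,9) & 1/15 & 13.5 & 0.03\\
5 & 0.9918 & 1/4 & (35,15,9) & 1/16 & 12.6 & 0.07
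\end{array}
\]
In the first row, (\ref{test}) is an equality for $x>\frac14$, and follows from $1\le\frac58\,4^{3/8}$ for $x<\frac14$. In the other rows the triple lists $h(0)$, $h(\Gamma-1)$ and $h(\Gamma)$, with $h$ linear in between. Both sides of (\ref{test}) are then linear between the points $0$, $\Gamma-2$, $\Gamma-1$ and $\Gamma$, so only the one-sided values at these points need checking.

For (a), we add up the survival probabilities. In the first row, the meanings with $m=1$ contribute less than $0.002$. The rest have jump rates of at least $2\nu$, and contribute at most $1000\,WC\e^{-2z}<10^{-5}$. In the second row the total is at most $1000R<0.009$.

For (b), we have $0.9918<1-2/\sqrt W$, so $Q\le R<0.07$. The first two terms of (\ref{mebound}) sum to less than $10^{-6}$, and the third is less than $0.003$.
\end{proof}

\section{Discussion}
\label{sec:disco}

The core of the argument is the inequality (\ref{sandwich}) and its integral (\ref{bracket}). Together they justify the two main approximations of HB: that a single exponential governs elimination, and that its rate approaches the stationary crossing rate $J$. The learning times then need only union bounds and independence between words. Meanings of the same word are never treated as independent.

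Two of HB's asymptotic statements need amendment. With $\sigma=-s\sim\ln(k\Gamma)$, the right-hand side of (\ref{lasymp}) is $k(k\Gamma\sigma)^{-\Gamma}\e^{O(\Gamma)}$ in either limit (see Appendix~\ref{sec:large}). For fixed $\Gamma$ and $k\to\infty$ this is $k^{1-\Gamma+o(1)}$, which exceeds the true rate $Bk^{-\lfloor\Gamma\rfloor}$ by an unbounded factor. So (\ref{lasymp}) is not an asymptotic equivalence in that limit. HB's further simplification amounts to $\lambda\approx k\sqrt{\Gamma/2\pi}\,(k\Gamma)^{-\Gamma}$. It omits the factor $\sigma^{-\Gamma}$, and is not an equivalence in either limit. Their qualitative conclusions stand: the elimination time grows as a power of $\kappa$ and superexponentially in $\Gamma$. The exponent $\lfloor\Gamma\rfloor$ also agrees with the kinks that they observe at integer thresholds.

HB give no error terms for their learning times. Theorem~\ref{thm:time} supplies a relative error of $O(1/\ln W)$, without identifying the bounded correction to $rt^\star$. Theorem~\ref{thm:human} proves their human-scale conclusion on explicit parameter ranges. We have not certified the full boundaries of the regions that they plot numerically.

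\appendix

\section{The crossing rate for large thresholds or decay rates}
\label{sec:asymp}

Here we evaluate $J$ in the two limits, which completes the proof of Theorem~\ref{thm:rate}(c).

\subsection{Large thresholds}
\label{sec:large}

The points $\e^{-kT_i}$ form a Poisson process of intensity ${\rm d}u/(ku)$ on $(0,1)$. By Campbell's formula, $\E\,\e^{\zeta Z}=\e^{\Lambda(\zeta)}$ for complex $\zeta$, where
\[
\Lambda(\zeta)=\frac1k\int_0^1\frac{\e^{\zeta u}-1}{u}\dd u=-\frac{\Ein(-\zeta)}{k}.
\]
Put $\sigma=-s$. The equation for $s$ says that $\Lambda'(\sigma)=\Gamma$, or equivalently that $p(u)=\e^{\sigma u}/(k\Gamma)$ is a probability density on $(0,1]$. Also
\[
v:=\Lambda''(\sigma)=\frac1k\int_0^1u\,\e^{\sigma u}\dd u=\frac{k\Gamma(\sigma-1)+1}{k\sigma}.
\]
The right-hand side of (\ref{lasymp}) is thus $k\Gamma\e^{\Lambda(\sigma)-\sigma\Gamma}/\sqrt{2\pi v}$. As $k\Gamma\to\infty$ we have $\sigma\to\infty$, $\e^\sigma\sim k\Gamma\sigma$ and $\Lambda(\sigma)\sim v\sim\Gamma$, which gives the estimate used in Section~\ref{sec:disco}.

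Let $\tilde Z$ have the tilted law $\e^{\sigma x-\Lambda(\sigma)}\Pr(Z\in{\rm d}x)$, and let $U$ be independent with density $p$. The density of $\tilde Z+U$ is $g(x)=\E\,p(x-\tilde Z)$, which is continuous because $\tilde Z$ has no atoms. In $g(\Gamma)$ the factors $\e^{\sigma Z}$ and $\e^{-\sigma Z}$ cancel, leaving the exact identity
\[
J=k\Gamma\,\e^{\Lambda(\sigma)-\sigma\Gamma}\,g(\Gamma).
\]
It remains to show that $g(\Gamma)\sim(2\pi v)^{-1/2}$ as $\Gamma\to\infty$ with $k$ fixed. By Fourier inversion, which the bounds below justify,
\[
g(\Gamma)=\frac1{2\pi}\int_{-\infty}^\infty\chi(\xi)\,\E\,\e^{i\xi U}\dd\xi,\qquad
\chi(\xi)=\exp\left[\frac1k\int_0^1\e^{\sigma u}\,\frac{\e^{i\xi u}-1-i\xi u}{u}\dd u\right].
\]

The exponent is $-v\xi^2/2+O(v|\xi|^3)$. For $|\xi|\le5$ we also have $|\chi(\xi)|\le\e^{-v\xi^2/40}$, since $1-\cos y\ge y^2/40$ on $[-5,5]$. Substituting $\xi=y/\sqrt v$ and using dominated convergence, we find that this range contributes $(1+o(1))(2\pi v)^{-1/2}$ to $g(\Gamma)$.

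For $|\xi|>5$, direct integration gives $|\E\,\e^{i\xi U}|\le2\sigma/|\xi|$ once $\e^\sigma\ge3$. Moreover,
\[
-k\ln|\chi(\xi)|\ge\int_0^1\frac{1-\cos\xi u}{u}\dd u+(\e^{\sigma/2}-1)\int_{1/2}^1(1-\cos\xi u)\dd u
\ge\ln|\xi|+\frac{\e^{\sigma/2}}{10}-O(1).
\]
This range therefore contributes $O\big(\sigma\exp[-\e^{\sigma/2}/(10k)]\big)$, which is $o(v^{-1/2})$ because $v\le\e^\sigma/k$. This proves (\ref{lasymp}).

\subsection{Large decay rates}

Let $n=\lfloor\Gamma\rfloor$. Conditioning on $x_i=kT_i$ for $i\le n$ gives
\[
k^nJ=\int_{0<x_1<\dots<x_n}\e^{-x_n/k}\,
\Pr\Big(\Gamma-1\le\sum_{i\le n}\e^{-x_i}+\e^{-x_n}Z<\Gamma\Big)\dd x .
\]
As $k\to\infty$ we have $\E Z\to0$. Since $\sum_{i\le n}\e^{-x_i}<\Gamma$, the integrand tends almost everywhere to the indicator of the region $\sum_{i\le n}\e^{-x_i}>\Gamma-1$.

To dominate the integrand, put $D=\Gamma-1-\sum_{i<n}\e^{-x_i}$. This equals $\Gamma-1$ if $n=1$, and is at least $1-\e^{-x_1}$ otherwise. The event requires $\e^{-x_n}(1+Z)\ge D$. For $k\ge1$, Markov's inequality bounds its probability by $\min(1,2\e^{-x_n}/D)\le(2\e^{-x_n}/D)^{1/2}$, which is integrable. Hence $k^nJ$ tends to the volume $B$ of the region, and this volume is finite. It is positive because $n>\Gamma-1$. \qed

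\end{document}
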